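# A Dichotomy under ETH for the Shapley Value of Lipschitz Inconsistency Measures with Exogenous Facts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shapley value divides the inconsistency of a database among its facts. Under functional dependencies (FDs), its complexity has been studied one inconsistency measure at a time. We classify the measures themselves. We consider every rational-valued measure that depends only on the conflict graph, ignores conflict-free facts, and changes by a bounded amount when one conflict is added. As is customary in query answering, facts may be declared exogenous. Assume the Exponential Time Hypothesis (ETH). Then the Shapley value of such a measure is computable in polynomial time for every fixed FD set if and only if two conditions hold: the measure itself is so computable, and for each fixed number of FDs only boundedly many disjoint conflicts interact. In the same setting, a single set of five unary FDs is intractable for all measures that detect a single conflict and change by $o(n)$ when one of $n$ facts is deleted.

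## 1. Introduction

An inconsistency measure summarizes in one number how badly a database violates its constraints. Hunter and Konieczny [9] proposed sharing such a number among the items that cause it by means of the Shapley value. Livshits and Kimelfeld [12] studied the data complexity of this value for five measures under FDs. For the number of conflicts $\mathcal I_{\mathsf{MI}}$ and the number of conflicting facts $\mathcal I_{\mathsf P}$, it is tractable for all FD sets. For the drastic measure $\mathcal I_{\mathsf d}$, the repair cost $\mathcal I_{\mathsf R}$ and the number of repairs $\mathcal I_{\mathsf{MC}}$, it is hard for some FD sets.

The two tractable measures have a known drawback: they can react disproportionately to a single fact [13].

**Example 1.1.** A table satisfies $\mathrm{zip}\to\mathrm{city}$, and $n$ of its facts share a zip code. Insert one more fact with that zip code and a misspelled city. Then $\mathcal I_{\mathsf{MI}}$ jumps from $0$ to $n$, and $\mathcal I_{\mathsf P}$ from $0$ to $n+1$. In contrast, $\mathcal I_{\mathsf d}$ and $\mathcal I_{\mathsf R}$ rise to $1$. ◇

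The designer of a cleaning system is given the constraints but can choose the measure. Which measures, then, have a tractable Shapley value for all FD sets? Can one of them avoid such jumps?

We answer both questions for *Lipschitz measures*: functions of the conflict graph that ignore isolated vertices and change by a bounded amount when an edge is added. We use the model of Livshits, Bertossi, Kimelfeld and Sebag [11], where some facts may be *exogenous*, that is, trusted and exempt from blame. Our lower bounds assume ETH.

The first result is a dichotomy (Theorem 3.3). Apart from the cost of evaluating the measure, tractability depends only on its *order*, the largest number of pairwise disjoint conflicts with a nonzero joint effect. The second result (Theorem 3.4) concerns one set $\Delta_5$ of five unary FDs. If a Lipschitz measure detects a single conflict and is tractable for $\Delta_5$, then one fact can change it by an amount linear in the size of the database. So jumps as in Example 1.1 cannot be avoided. Table 1 lists some consequences.

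| Measure | Shapley value, with exogenous facts |
|---|---|
| Finite order and polynomial-time evaluation (e.g., $\mathcal I_{\mathsf{MI}}$, $\mathcal I_{\mathsf P}$) | PTime for every FD set |
| Lipschitz and of infinite order (e.g., the number of clusters of conflicts) | hard for some FD set |
| $\mathcal I_{\mathsf R}$, its linear relaxation, the maximum number of disjoint conflicts | hard for $\Delta_5$ |
| Bounded and nonzero on a single conflict (e.g., $\mathcal I_{\mathsf d}$) | hard for $\Delta_5$ |

*Table 1. Measures are as in Definition 3.1. "Hard" means not in polynomial time under ETH.*

The algorithm also applies to the model of [12], which has no exogenous facts. The lower bounds carry over to that model for measures that ignore duplicates, but fail there in general (Section 6). The measure $\mathcal I_{\mathsf{MC}}$ is not Lipschitz and is not covered.

Measures determined by the graph of conflicts were singled out by De Bona et al. [6]. Bienvenu, Figueira and Lafourcade [2] sought games with tractable Shapley values for query answering, and found a family based on minimal supports. Our way of extracting sums from Shapley values adapts the padding reductions of [1, 11, 12].

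The closest technical work concerns counting small induced subgraphs, where alternating sums over edge sets and inclusion–exclusion over color classes are standard tools [3, 5, 7]. Our criterion is an analogue of the vertex-cover criterion that Curticapean, Döring and Neuen [4] conjectured for graph properties in that setting. They also pointed out the obstacle posed by determinants, which we use in Section 6. Their problem has a size parameter and arbitrary input graphs. Here subsets of all sizes contribute, the measure takes rational values, and all hard instances must be conflict graphs of one fixed FD set.

Section 2 fixes terminology and Section 3 states the results. Section 4 gives the algorithm and Section 5 the lower bounds. Section 6 examines the assumptions, and Section 7 concludes.

## 2. Preliminaries

### 2.1. Database Concepts

A database $D$ is a finite set of facts over a relational schema. Two facts *conflict* under an FD set $\Delta$ if, for some $X\to Y$ in $\Delta$, they agree on $X$ but not on $Y$. The *conflict graph* has the facts as vertices and the conflicts as edges.

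A *layer* is a graph whose vertices have labels $a(v),b(v)$ such that $uv$ is an edge exactly when $a(u)=a(v)$ and $b(u)\ne b(v)$. Equivalently, it is a disjoint union of complete multipartite graphs. Let $\mathcal G_k$ be the class of graphs whose edge set is a union of $k$ layers. This class is closed under induced subgraphs and disjoint unions. A forest of stars is a layer, so every forest is in $\mathcal G_2$.

Every conflict graph of a set of $k$ FDs is in $\mathcal G_k$. Conversely, every graph in $\mathcal G_k$ is a conflict graph of
$$\Delta_k=\{A_1\to B_1,\dots,A_k\to B_k\}\quad\text{over}\quad(\mathrm{Id},A_1,B_1,\dots,A_k,B_k).$$
The attribute $\mathrm{Id}$ only keeps facts distinct. We write $[n]=\{1,\dots,n\}$.

### 2.2. Shapley Value

A database is partitioned into exogenous facts $D_x$ and endogenous facts $D_n$. Let $\mathcal I$ be a numerical function on its subsets. The Shapley value of $f\in D_n$ is
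$$\sum_{S\subseteq D_n\setminus\{f\}}\frac{|S|!\,(|D_n|-|S|-1)!}{|D_n|!}\Big(\mathcal I(D_x\cup S\cup\{f\})-\mathcal I(D_x\cup S)\Big).$$
By Owen's formula [15], this equals
$$\int_0^1\mathbb E\big[\mathcal I(D_x\cup S_p\cup\{f\})-\mathcal I(D_x\cup S_p)\big]\,dp,\tag{1}$$
where $S_p$ contains each fact of $D_n\setminus\{f\}$ independently with probability $p$. The values of all endogenous facts sum to $\mathcal I(D)-\mathcal I(D_x)$.

### 2.3. Complexity

We use data complexity: the measure, schema and FD set are fixed. Outputs are exact rational numbers. ETH states that for some $\varepsilon>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\varepsilon n})$. We need only the following standard consequence.

**Fact 2.1.** *Under ETH, there is no constant $c$ such that, for every $s$, some algorithm decides in time $O(n^c)$ whether an $n$-vertex graph has an $s$-clique.*

Here the algorithm and the hidden constant may depend arbitrarily on $s$. To see the fact, split an $m$-vertex instance of 3-coloring into $s$ equal groups. Create a vertex for each proper coloring of each group, and join compatible colorings of different groups. For large $s$, this would solve 3-coloring in time $O(2^{\varepsilon m})$ for any given $\varepsilon>0$, which contradicts ETH [10].

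## 3. Inconsistency Measures and Their Order

**Definition 3.1.** A *measure* is an isomorphism-invariant function $\mathcal I$ from finite graphs to $\mathbb Q$ that is zero on the empty graph and is unchanged by adding an isolated vertex. It is applied to a database through the conflict graph. It is *Lipschitz* if there is a constant $L$ with $|\mathcal I(G+e)-\mathcal I(G)|\le L$ for every graph $G$ and non-edge $e$.

We require neither monotonicity nor nonnegativity. The measures $\mathcal I_{\mathsf{MI}}$, $\mathcal I_{\mathsf P}$, $\mathcal I_{\mathsf d}$ and $\mathcal I_{\mathsf R}$ are, respectively, the number of edges, the number of non-isolated vertices, the indicator of having an edge, and the vertex-cover number. All four are Lipschitz.

Let $\mathrm{SV}(\mathcal I,\Delta)$ be the problem of computing the Shapley value, given $D_x$, $D_n$ and $f$. By summing over all facts with $D_x=\emptyset$, evaluating $\mathcal I$ under $\Delta$ reduces to $\mathrm{SV}(\mathcal I,\Delta)$.

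For a set $M$ of pairwise disjoint non-edges of $G$, put
$$\partial_M\mathcal I(G)=\sum_{M'\subseteq M}(-1)^{|M\setminus M'|}\,\mathcal I(G+M').$$
Let $\mathrm{ord}_k(\mathcal I)$ be the supremum of $|M|$ over all such $M$ and $G\in\mathcal G_k$ with $\partial_M\mathcal I(G)\neq0$, or zero if there are none. The measure has *finite order* if $\mathrm{ord}_k(\mathcal I)<\infty$ for every $k$, and *infinite order* otherwise.

**Example 3.2.** A measure $\sum_v g(\deg v)$ has order at most $1$ for every $k$, since each summand depends on at most one pair of $M$. This includes $\mathcal I_{\mathsf{MI}}$ and $\mathcal I_{\mathsf P}$.

Now let $\mathcal I$ count the clusters of conflicts, that is, the connected components that have an edge. This measure is Lipschitz. Split a cycle of length $2N\ge4$ into two perfect matchings, $G$ and $M$. Then $\mathcal I(G+M')=N-|M'|$ for $M'\ne M$, while $\mathcal I(G+M)=1$. Hence $\partial_M\mathcal I(G)=1$, and $\mathrm{ord}_1(\mathcal I)=\infty$. ◇

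**Theorem 3.3.** *Let $\mathcal I$ be a Lipschitz measure and $k\ge1$.*

1. *If $\mathrm{ord}_{k+2}(\mathcal I)<\infty$ and $\mathcal I$ can be evaluated in polynomial time under $\Delta_k$, then $\mathrm{SV}(\mathcal I,\Delta)$ is solvable in polynomial time for every set $\Delta$ of at most $k$ FDs.*
2. *If $\mathrm{ord}_k(\mathcal I)=\infty$, then $\mathrm{SV}(\mathcal I,\Delta_{k+8})$ is not solvable in polynomial time, unless ETH fails.*

*Consequently, under ETH, $\mathrm{SV}(\mathcal I,\Delta)$ is in polynomial time for every $\Delta$ if and only if $\mathcal I$ has finite order and can be evaluated in polynomial time for every $\Delta$.*

**Theorem 3.4.** *Let $\mathcal I$ be a Lipschitz measure with $\mathcal I(K_2)\ne0$. Suppose that the maximum of $|\mathcal I(G)-\mathcal I(G-v)|$, over $n$-vertex forests $G$ and their vertices $v$, is $o(n)$. Then $\mathrm{SV}(\mathcal I,\Delta_5)$ is not solvable in polynomial time, unless ETH fails.*

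Call a measure *stable* if deleting a vertex changes it by at most a constant. A stable measure is Lipschitz, because $G+uv$ and $G$ coincide once $u$ is deleted. We obtain the following.

**Corollary 3.5.** *Under ETH, $\mathrm{SV}(\mathcal I,\Delta_5)$ is not in polynomial time for any stable measure with $\mathcal I(K_2)\neq0$.*

The corollary covers every bounded measure that detects a single conflict. It also covers the matching number, the chromatic number minus one, and the fractional vertex-cover number. The last is the measure $\mathcal I_{\mathsf R}^{\mathrm{lin}}$ proposed in [13] as a tractable substitute for $\mathcal I_{\mathsf R}$.

## 4. Measures of Finite Order: The Tractability Side

We prove Theorem 3.3(1). Let $c=\mathrm{ord}_{k+2}(\mathcal I)$, and let $X_i\to Y_i$ be the FDs of $\Delta$. Following [12], an *$i$-block* of $D$ is a maximal set of facts that agree on $X_i$, and an *$i$-subblock* is a maximal set that agree on $X_iY_i$. We call these sets *features* and tag each with its kind. There are at most $2k$ kinds, and features of one kind are disjoint.

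For a set $J$ of features and $E\subseteq D$, define a graph $G_J(E)\in\mathcal G_k$ on $E$. Two facts are adjacent if, for some $i$, they share an $i$-block in $J$ and share no $i$-subblock in $J$. When $J$ contains all features, this is the conflict graph of $E$. Möbius inversion gives
$$\mathcal I(E)=\sum_J m_J(E),\qquad m_J(E)=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\,\mathcal I(G_{J'}(E)).\tag{2}$$

**Lemma 4.1.** *If $|J|>2kc$, then $m_J(E)=0$.*

*Proof.* The set $J$ contains $N=c+1$ features $V_1,\dots,V_N$ of one kind. Fix which of the other features belong to $J'$. As the membership of the $V_a$ varies, $G_{J'}(E)$ ranges over the graphs
$$G_0\cup\bigcup_{a\in A}M_a\qquad(A\subseteq[N]),$$
where $G_0\in\mathcal G_k$ and $M_a$ is a complete multipartite graph on $V_a\cap E$. For blocks, $A$ lists the features that are present. For subblocks, $A$ lists those that are absent, and $M_a$ is complete or edgeless. It suffices to show that the alternating sum of $\mathcal I$ over $A$ vanishes.

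Order the vertices of each $M_a$, and list its edges by their later endpoint. Every prefix of the list is the union of a complete multipartite graph and a star. Let $G(t_1,\dots,t_N)$ be $G_0$ together with the first $t_a$ edges of each $M_a$. Since the $V_a$ are disjoint, this graph is in $\mathcal G_{k+2}$.

Our alternating sum runs over the corners of the box $\prod_a[0,|E(M_a)|]$. It telescopes into the alternating sums over the unit cubes of the box. Each cube adds $N$ pairwise disjoint edges to a graph in $\mathcal G_{k+2}$. If one of these edges is already present, its sum is zero. Otherwise its sum is zero because $N>c$. ∎

Thus only polynomially many terms of (2) are needed, and by linearity we can treat each separately. Fix $J$ with $|J|\le2kc$. Group the endogenous facts other than $f$ by the features of $J$ that contain them. There are at most $2^{2kc}$ groups. Both $m_J(D_x\cup S)$ and $m_J(D_x\cup S\cup\{f\})$ depend only on how many facts $S$ takes from each group.

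We enumerate these polynomially many vectors of counts. For each vector, the number of sets $S$ is a product of binomial coefficients, and the Shapley weight is determined by $|S|$. The marginal contribution requires a constant number of evaluations of $\mathcal I$ under $\Delta_k$. This proves Theorem 3.3(1).

## 5. Measures of Infinite Order: The Hardness Side

The proof has two steps. We first find many disjoint sets of facts to which the measure responds jointly when new conflicting facts are attached. We then use these sets to count cliques.

### 5.1. Frames

A *$k$-frame* is a pair $(G,\mathcal P)$, where $G\in\mathcal G_k$ and $\mathcal P$ is a family of pairwise disjoint nonempty vertex sets, called *parts*. For $\tau\subseteq\mathcal P$ with $|\tau|\le3$, a *probe of type $\tau$* is a new vertex whose neighborhood is the union of the parts in $\tau$.

Introduce a commuting variable $T_\tau$ for each nonempty type. For a monomial $\mu=\prod_\tau T_\tau^{m_\tau}$, let $\Lambda(\mu)$ be the value of $\mathcal I$ on $G$ with $m_\tau$ probes of each type $\tau$ added. Extend $\Lambda$ linearly to polynomials. We set $T_\emptyset=1$, in agreement with the fact that an isolated probe has no effect. Put
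$$C_\tau=\sum_{\sigma\subseteq\tau}(-1)^{|\tau\setminus\sigma|}T_\sigma,\qquad\text{so that}\qquad T_\tau=\sum_{\sigma\subseteq\tau}C_\sigma .$$
Every polynomial is therefore a linear combination of products of the $C_\tau$, which we call *$C$-monomials*. The word "monomial" alone refers to the variables $T_\tau$. We write $\|P\|$ for the sum of the absolute values of the coefficients of $P$ in these variables.

Given distinct parts $R_1,\dots,R_N$, we use indices in place of parts, as in $C_j=T_j-1$ and $T_{ij}$. Let $\Gamma=C_1\cdots C_N$. The parts are *active* if $\Lambda(\Gamma P)\ne0$ for some polynomial $P$.

Theorems 3.3(2) and 3.4 follow from the next two statements.

**Lemma 5.1.** *(a) If $\mathcal I$ is Lipschitz and $\mathrm{ord}_k(\mathcal I)=\infty$, there are $(k+5)$-frames with arbitrarily many active parts. (b) Under the hypotheses of Theorem 3.4, there are $2$-frames with arbitrarily many active parts.*

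**Proposition 5.2.** *Let $\mathcal I$ be Lipschitz, and suppose that there are $k$-frames with arbitrarily many active parts. Then $\mathrm{SV}(\mathcal I,\Delta_{k+3})$ is not solvable in polynomial time, unless ETH fails.*

### 5.2. Finding Active Parts

*Proof of Lemma 5.1.* Consider a graph $H$ with $N\ge2$ *switches*, each an edge or a vertex. The *port* $K_j$ of switch $j$ is its set of two vertices or one vertex. We require the ports to be pairwise disjoint. For $A\subseteq[N]$, let $H_A$ be $H$ with the switches outside $A$ deleted. Define
$$\delta(H)=\sum_{A\subseteq[N]}(-1)^{N-|A|}\,\mathcal I(H_A).$$

*The initial graph.* In case (a), take $H=G+M$, where $G\in\mathcal G_k$ and $\partial_M\mathcal I(G)\neq0$. The switches are the edges of $M$.

In case (b), let $h(\ell)$ be the value of $\mathcal I$ on the star with $\ell$ leaves. Then $h(0)=0\ne h(1)$, and deleting the center shows that $h(\ell)=o(\ell)$. So $h$ is not a polynomial, and its $N$th forward difference is nonzero at some $\ell$. Take the star with $\ell+N$ leaves, $N$ of which are switches.

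In both cases $\delta(H)\neq0$, and $N$ can be arbitrarily large.

*Replacing a switch.* We process $j=1,\dots,N$ in turn, keeping $\delta\ne0$. For $A\ni j$, a *branch of type $A$* is a fresh copy of $H_A-K_j$, joined to $K_j$ as in $H_A$. There are $q=2^{N-1}$ types. For $\mathbf m\in\mathbb N^q$, let $B(\mathbf m)$ be $H[K_j]$ with $m_A$ branches of each type $A$. Let $F(\mathbf m)$ be $\mathcal I(B(\mathbf m))$ minus its value after switch $j$ is deleted. On $\{0,\dots,t\}^q$, we have $|F|\le L$ in case (a). In case (b) all these graphs are forests, so $|F|=o(t)$ uniformly.

Attaching the branches $\mathbf m$ to $H$, without new switches, changes $\delta(H)$ to
$$g(\mathbf m)=\sum_{A\ni j}(-1)^{N-|A|}F(\mathbf m+\mathbf e_A)=\sum_{A\ni j}(-1)^{N-|A|}\big(F(\mathbf m+\mathbf e_A)-F(\mathbf m)\big).$$
Here $\mathbf e_A$ is a unit vector, and the second equality holds because the signs sum to zero. Summing over $\mathbf m\in\{0,\dots,t-1\}^q$ and telescoping gives $o(t^q)$. Since $g(\mathbf 0)=\delta(H)\ne0$, the function $g$ is not constant.

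Choose $\mathbf m$ with $g(\mathbf m)\ne g(\mathbf 0)$, and add the vertices of its branches to $H$ one at a time. Stop at a vertex $y_j$ whose addition changes $\delta$, and let $X_j$ be the set of vertices added. If $y_j$ is made an extra switch, the alternating sum over all $N+1$ switches is nonzero. Hence we can either keep or delete the old switch $j$ permanently so that the sum over the other $N$ switches is nonzero. Do so, and let $y_j$ be the new switch $j$.

*The frame.* At the end, let $R_j$ be the neighborhood of $y_j$. It lies in $K_j\cup X_j$, so the sets $R_j$ are pairwise disjoint and contain no $y_i$. They are nonempty, since an isolated switch would give $\delta=0$. Delete $y_1,\dots,y_N$ and take the $R_j$ as parts. Then $\Lambda(\Gamma)=\delta\ne0$.

In case (b), branches are attached at single vertices, so the graph remains a forest and lies in $\mathcal G_2$.

In case (a), we maintain a partition of the vertices into possibly empty *pieces*, arranged in a rooted tree, with these properties:

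- each piece induces a graph in $\mathcal G_{k+1}$;
- an edge between different pieces joins a piece to its parent, and each piece has at most two neighboring vertices in its parent;
- the root piece is the original vertex set, and unprocessed ports have no neighbors outside it.

Initially there is one piece. A branch inherits the partition of $H_A-K_j$, and only its root piece has edges to $K_j$. So we can hang its tree below the root. Deleting vertices or edges of $M$ preserves the properties.

Classify the edges between pieces by the parity of the child's depth and by which of its two neighbors in the parent they use. In each of the four classes, every vertex on the child side has degree at most one, so the class is a forest of stars. Hence the graph is in $\mathcal G_{k+5}$. ∎

The remainder of this section proves Proposition 5.2. We first show that an active part responds to differences of every order.

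**Lemma 5.3.** *Let $\mathcal I$ be Lipschitz, let $R_1,\dots,R_N$ be distinct parts with $N\ge2$, let $j\in[N]$, and let $P$ be a polynomial.*

1. *For every monomial $\mu$, we have $|\Lambda(C_jP\mu)|\le L\,|R_j|\,\|P\|$.*
2. *If $\Lambda(\Gamma P)\ne0$, there is a constant $\beta$ such that every $d\ge0$ has an $\ell\le\beta(d+1)^2$ with $\Lambda(\Gamma P\,C_j^dT_j^\ell)\ne0$.*

*Proof.* A probe of type $\{R_j\}$ is obtained by adding an isolated vertex and then $|R_j|$ edges. This gives (1).

For (2), let $h(\ell)=\Lambda\big((\Gamma/C_j)PT_j^\ell\big)$. By (1), applied to another index, $|h|\le B$ for some constant $B$. Also $\gamma=|h(1)-h(0)|>0$. Put $\beta=1+2B/\gamma$.

The quantity in (2) is the $(d+1)$st forward difference of $h$ at $\ell$. Suppose it vanishes for all $\ell\le\beta(d+1)^2$. Then $h$ agrees on $\{0,\dots,m\}$, for some $m\ge\beta(d+1)^2$, with a polynomial $u$ of degree at most $d$. By the mean value theorem, $|u'|\ge\gamma$ somewhere in $[0,1]$.

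We use the inequality of Ehlich–Zeller and Rivlin–Cheney, as stated in [14]: if $|u|\le B$ on $\{0,\dots,m\}$ and $|u'|\ge\gamma$ somewhere in $[0,m]$, then $\deg u\ge\sqrt{\gamma m/(\gamma+2B)}$. It gives $\deg u\ge d+1$, a contradiction. ∎

### 5.3. Sums over Selections

Assume that $\mathrm{SV}(\mathcal I,\Delta_{k+3})$ has a polynomial-time algorithm $\mathcal A$. Fix $s\ge2$. We will count the $s$-cliques of a graph on $[n]$, where $n\geq2$. From now on, *polynomial* means with an exponent that depends only on $\mathcal A$. Multiplicative constants may depend on $s$, and objects that depend only on $s$ are built into the algorithm. By Fact 2.1, a polynomial-time algorithm in this sense refutes ETH.

Fix a number $N$ for which a $k$-frame with $N$ active parts exists, large enough for the use of Ramsey's theorem in Section 5.4. Among all $k$-frames and all choices of $N$ active parts in them, choose $(G,\mathcal P)$ and $R_1,\dots,R_N$ to **minimize $\sum_j|R_j|$**.

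Let $J\subseteq[N-1]$ have size $s$, and put $U=\bigcup_{j\in J}R_j$. A *selection* is a map $z:U\to[n]$. It is *coherent* if it takes a single value $z_j$ on each $R_j$ with $j\in J$. Coherent selections will encode $s$-tuples of vertices.

A *name* is either a pair $(j,a)\in J\times[n]$, or a part other than the $R_j$ with $j\in J$. Under a selection $z$, the name $(j,a)$ denotes the set $\{r\in R_j:z(r)=a\}$. Every other name denotes itself. The nonempty denoted sets are the parts of a $k$-frame $(G,\mathcal P_z)$.

For sets $\eta$ of at most three names, define $T_\eta$ and $C_\eta$ as before. A selection *specializes* $T_\eta$ to the variable of $(G,\mathcal P_z)$ indexed by the nonempty sets that $\eta$ denotes. Note that $C_\eta$ specializes to zero if some name in $\eta$ denotes the empty set. Let $\Lambda_z$ be specialization followed by the functional of $(G,\mathcal P_z)$.

For a type $\tau\subseteq\mathcal P$, let $\widetilde C_\tau$ be the sum of $C_\eta$ over all ways of obtaining $\eta$ by replacing each $R_j\in\tau$ with $j\in J$ by a name $(j,a)$. This is a sum of at most $8n^3$ terms $\pm T_\eta$. For a $C$-monomial $Q$, let $\widetilde Q$ be the product of the corresponding $\widetilde C_\tau$.

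**Lemma 5.4.** *If $z$ is coherent, then $\mathcal P_z=\mathcal P$ and $\widetilde Q$ specializes to $Q$. Otherwise, $\Lambda_z(\widetilde\Gamma P)=0$ for every polynomial $P$ in the variables $T_\eta$.*

*Proof.* If $z$ is coherent, exactly one summand of $\widetilde C_\tau$ survives, and it becomes $C_\tau$.

Otherwise $z$ is nonconstant on some $R_i$. The specialization of $\widetilde\Gamma$ is a sum of products $\prod_{j=1}^N C_{\{R'_j\}}$, where $R'_j\subseteq R_j$ is a part of $\mathcal P_z$ and $R'_i\ne R_i$. By minimality, the parts $R'_1,\dots,R'_N$ are not active. So every summand contributes zero. ∎

The next lemma uses the spare part $R_N$ to extract sums over selections from Shapley values.

**Lemma 5.5.** *Let $q$ be a constant. Let $\mu$ be a monomial in the $T_\eta$, and let each of $F_1,\dots,F_q$ be a sum of terms $\pm T_\eta$. Let $d$ exceed $n|U|$ plus the total number of these terms. Then*
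$$\sum_z\Lambda_z\big(\mu\,F_1\cdots F_q\,C_N^d\big)$$
*can be computed in time polynomial in $d+\deg\mu$.*

*Proof.* By separating positive from negative terms, we reduce to $2^q$ instances in which all signs are positive.

*The database.* Fix a representation of $G$ as a conflict graph of $\Delta_k$. Create the following facts:

- an exogenous fact for each vertex outside $U$;
- for each $r\in U$, a *class* of $n$ endogenous facts $(r,a)$, $a\in[n]$;
- an exogenous probe fact for each variable occurrence in $\mu$;
- for each $F_i$, a class with one endogenous probe fact for each term.

Facts of the first two kinds inherit the values of their vertex on $A_1,B_1,\dots,A_k,B_k$. The name of a fact $(r,a)$ with $r\in R_j$ is $(j,a)$. The name of a vertex in any other part is that part. A fact with a name has that name in all of $A_{k+1},A_{k+2},A_{k+3}$, and has $0$ in $B_{k+1},B_{k+2},B_{k+3}$. A probe fact for $T_\eta$ has the names of $\eta$ in distinct ones of these three $A$-attributes, and has $1$ in the three $B$-attributes. All remaining values are fresh.

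A *transversal* is a set $S$ with exactly one fact from each class. It determines a selection $z$ and one term of each $F_i$. By construction, the conflict graph of $D_x\cup S$ is $G$ with the corresponding probes, attached to the sets denoted under $z$.

Let $Z_i$ be a set of $i$ further probe facts for $T_N$, which we call *pads*. For any set $S$ of facts from the classes, put
$$v(S)=\sum_{i=0}^d(-1)^{d-i}\binom di\,\mathcal I(D_x\cup S\cup Z_i).$$
The required quantity is the sum of $v(S)$ over all transversals. There are $t=|U|+q$ classes, a constant number. By inclusion–exclusion, it suffices to compute $\sum_{S\subseteq Y,\,|S|=t}v(S)$ for every union $Y$ of classes.

*The interpolation.* Fix $Y$, and note that $|Y|<d$. Let $S_p$ contain each fact of $Y$ independently with probability $p$. Define a linear functional on polynomials in $x$ by
$$\lambda_p(x^i)=\mathbb E\,\mathcal I(D_x\cup S_p\cup Z_i).$$
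Then
$$\pi(p):=\lambda_p\big((x-1)^d\big)=\sum_{S\subseteq Y}p^{|S|}(1-p)^{|Y|-|S|}\,v(S)$$
is a polynomial of degree less than $d$.

For $0\le a,b<d$, take $D_x$ and $b$ pads as the exogenous facts, and take $Y$ and $a+1$ pads as the endogenous facts. By (1), the Shapley value of an endogenous pad is
$$\varphi(a,b)=\int_0^1\lambda_p\big((x-1)(1-p+px)^a\,x^b\big)\,dp .$$
We obtain these values from $\mathcal A$. A forward difference in $a$ multiplies the argument of $\lambda_p$ by $p(x-1)$. A forward difference in $b$ multiplies it by $x-1$. Taking $i$ differences in $a$ and $d-1-i$ differences in $b$ at $(0,0)$ therefore yields
$$\int_0^1p^i\,\pi(p)\,dp\qquad(0\le i<d).$$
These moments determine $\pi$, since the Hilbert matrix is nonsingular. Expanding $\pi$ in the basis $p^m(1-p)^{|Y|-m}$ gives the sum of $v(S)$ over the subsets of each size $m$. ∎

The same encoding lets us evaluate $\Lambda(\mu)$ in time polynomial in $\deg\mu$, since $\mathcal A$ can be used to evaluate $\mathcal I$.

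### 5.4. Counting Cliques

Let $\mathcal F$ be a family of 2-element and 3-element subsets of $[N]$, and put
$$\Theta=\Gamma\prod_{\tau\in\mathcal F}C_\tau .$$
Choose $\mathcal F$ maximal under inclusion subject to $\Lambda(\Theta P)\ne0$ for some $P$. Such a family exists, since the empty family qualifies. By maximality,
$$\Lambda(\Theta\,C_\tau P)=0\quad\text{for all }P\text{ and all }\tau\subseteq[N]\text{ with }|\tau|\in\{2,3\},\ \tau\notin\mathcal F.\tag{3}$$

For $N$ large enough, Ramsey's theorem gives a set $W\subseteq[N-1]$ of size $3s$ such that $\mathcal F$ contains all or none of its pairs, and all or none of its triples.

Apply Lemma 5.3(2) successively to each $j\in W$ with $d=s-1$, and expand the remaining factors in $C$-monomials. This gives a $C$-monomial $Q$ that contains the factor $\prod_{j\in W}C_j^{s-1}$ and satisfies $\Lambda(\Theta Q)\ne0$. All objects chosen so far depend only on $s$.

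Let $H$ be the input graph on $[n]$, and let $\kappa$ be its number of $s$-cliques. Put $d=\alpha n^3$, with a constant $\alpha$ large enough for the applications of Lemma 5.5 below. This is possible because each of them has at most as many sums $F_i$ as $\Theta Q$ has factors, and each sum has at most $8n^3$ terms.

By Lemma 5.3(2), there is an $\ell=O(d^2)$ such that the functional
$$\Psi(P)=\Lambda\big(\Theta Q\,C_N^dT_N^\ell\,P\big)$$
satisfies $\Psi(1)\ne0$. We can evaluate $\Psi(\mu)$ in time polynomial in $n+\deg\mu$, so we find $\ell$ by search.

**Case 1: $\mathcal F$ contains all pairs of $W$ or all triples of $W$.**

Choose $J\subseteq W$ of size $s$. There is a set $V\subseteq W\setminus J$ with $|V|\le1$ such that $\{i,j\}\cup V\in\mathcal F$ for all $i<j$ in $J$. Hence, for a $C$-monomial $Q_1$,
$$\Theta Q=\Gamma\,Q_1\prod_{i<j}C_{\{i,j\}\cup V},$$
where products over $i<j$ range over $J$. Define
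$$F_{ij}=\sum_{(a,b):\ ab\in E(H)}C_{\{(i,a),(j,b)\}\cup V}.$$
Under a coherent selection, $F_{ij}$ specializes to $C_{\{i,j\}\cup V}$ if $z_iz_j\in E(H)$, and to zero otherwise. Lemma 5.4 gives
$$\sum_z\Lambda_z\Big(\widetilde\Gamma\,\widetilde Q_1\,T_N^\ell\,C_N^d\prod_{i<j}F_{ij}\Big)=s!\,\kappa\,\Psi(1).$$
Lemma 5.5 computes the left side, and we recover $\kappa$.

**Case 2: $\mathcal F$ contains no pair and no triple of $W$.**

Write $P\equiv P'$ if $P-P'$ lies in the ideal generated by the $C_\tau$ for the pairs and triples $\tau$ of $W$. By (3), congruent polynomials are interchangeable inside $\Lambda$ whenever the factor $\Theta$ is present. For distinct $h,i,j\in W$, we have
$$T_{ij}-T_iT_j\equiv-C_iC_j,\qquad T_{hij}\equiv T_h+T_i+T_j-2.\tag{4}$$

The first congruence lets the measure distinguish one shared probe from two separate probes. We will use this to encode $H$ by exogenous probes. That encoding attaches $e=(s-1)(n-1)$ additional probes to each selected part, which might make $\Psi$ vanish. The second congruence lets us prevent this.

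**Lemma 5.6.** *In polynomial time we can find a set $J\subseteq W$ of size $s$ and a monomial $\mu$ in the variables $T_j$, $j\in W$, such that $\mu$ has polynomial degree, $\prod_{j\in J}T_j^e$ divides $\mu$, and $\Psi(\mu)\neq0$.*

*Proof.* By Lemma 5.3(1), there is a bound $B=O(2^d)$ with $|\Psi(\mu)|\le B$ for all monomials $\mu$. When $\Psi(\mu)\ne0$, put $\rho(\mu)=\log_2(2B/|\Psi(\mu)|)$. The nonzero rational $\Psi(1)$ is computed in polynomial time, so $\rho(1)$ is polynomial in $n$.

Split $W$ into $s$ triples. We start with $\mu=1$ and handle the triples in turn. For the triple $\{h,i,j\}$, put $\sigma=T_h+T_i+T_j$. For every $m$,
$$1=2^{-m}\sum_{b=0}^m\binom mb\sigma^b(2-\sigma)^{m-b}.\tag{5}$$
Multiply (5) by $\mu$ and apply $\Psi$. By (4), $2-\sigma\equiv-T_{hij}$, so the terms with $b<3e$ contribute in absolute value at most
$$2^{-m}B\sum_{b<3e}\binom mb3^b\ \le\ 2^{-m}B\,6^{3e}\sum_{b=0}^m\binom mb2^{-b}\ =\ B\,6^{3e}(3/4)^m .$$
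Choose $m=O(e+\rho(\mu))$ so that this is at most $|\Psi(\mu)|/2$.

The terms of (5) with $b\ge3e$ form a polynomial in $T_h,T_i,T_j$ of norm at most $2^{-m}(3+5)^m=4^m$. All its monomials have degree between $3e$ and $m$. Hence one such monomial $\nu$ satisfies
$$|\Psi(\mu\nu)|\ge|\Psi(\mu)|/(2\cdot4^m).$$
We find one by trying at most $(m+1)^3$ candidates. Some variable of $\nu$ has exponent at least $e$. Put its index in $J$, and replace $\mu$ by $\mu\nu$.

This step increases $e+\rho(\mu)$ by at most a constant factor. There are $s$ steps, so every $m$ is $O(e+\rho(1))$. ∎

Take $J$ and $\mu$ from the lemma, and write
$$\mu=\mu_0\prod_{j\in J}T_j^e,\qquad Q=Q_2\prod_{j\in J}C_j^{s-1}.$$
Obtain $\widehat\mu_0$ from $\mu_0$ by replacing each $T_j$ with $j\in J$ by $\prod_{a\in[n]}T_{(j,a)}$. Under a coherent selection, $\widehat\mu_0$ specializes to $\mu_0$.

For $i<j$ in $J$, define two monomials, with products over ordered pairs $(a,b)\in[n]^2$:
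$$E_{ij}=\prod_{ab\in E(H)}T_{\{(i,a),(j,b)\}}\prod_{ab\notin E(H)}T_{(i,a)}T_{(j,b)},\qquad E^0_{ij}=\prod_{(a,b)}T_{(i,a)}T_{(j,b)}.$$
Fix a coherent selection. For $(a,b)\neq(z_i,z_j)$, the factors of the two monomials specialize identically: to $T_i$ if $a=z_i$, to $T_j$ if $b=z_j$, and to $1$ otherwise. So $E_{ij}-E^0_{ij}$ specializes to zero if $z_iz_j\notin E(H)$. If $z_iz_j\in E(H)$, it specializes to
$$(T_{ij}-T_iT_j)(T_iT_j)^{n-1}\equiv-C_iC_j\,(T_iT_j)^{n-1}.$$
For a clique, the product over all pairs is therefore congruent to $(-1)^{\binom s2}\prod_{j\in J}C_j^{s-1}T_j^e$. Lemma 5.4 gives
$$\sum_z\Lambda_z\Big(\widetilde\Theta\,\widetilde Q_2\,\widehat\mu_0\,T_N^\ell\,C_N^d\prod_{i<j}(E_{ij}-E^0_{ij})\Big)=(-1)^{\binom s2}\,s!\,\kappa\,\Psi(\mu).$$
Expand the product into $2^{\binom s2}$ signed monomials of polynomial degree. Lemma 5.5 applies to each, with the factors of $\widetilde\Theta\widetilde Q_2$ as the sums $F_i$. We again recover $\kappa$.

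In both cases the exponent of the running time is independent of $s$. By Fact 2.1, ETH fails. This proves Proposition 5.2, and with Lemma 5.1 it completes the proofs of Theorems 3.3 and 3.4. ∎

## 6. The Role of the Assumptions

### 6.1. Exogenous Facts

Say that a measure *ignores duplicates* if it is unchanged by adding a vertex with the same neighborhood as an existing one. Examples are $\mathcal I_{\mathsf d}$ and the measures determined by the chromatic number or the fractional chromatic number. For these measures, our lower bounds hold in the model of [12].

**Proposition 6.1.** *If $\mathcal I$ ignores duplicates, then $\mathrm{SV}(\mathcal I,\Delta_k)$ reduces in polynomial time to its restriction to instances without exogenous facts.*

*Proof.* Replace each exogenous fact by $m\ge1$ endogenous copies that differ only on $\mathrm{Id}$. In (1), all copies of a fact are absent with probability $(1-p)^m$. The integrand is therefore $\sum_{a,b\le|D|}c_{ab}(1-p)^{a+mb}$, with coefficients independent of $m$. The terms with $b=0$ form the original integrand.

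The new Shapley value is $\sum_{a,b}c_{ab}/(a+mb+1)$. This is a rational function of $m$ with a known common denominator of polynomial degree, so we can recover it by interpolation. Its limit as $m\to\infty$ is the original value. ∎

In general, exogenous facts cannot be eliminated. For any measure $\mathcal J$, let
$$\mathcal I(G)=\sum_v\big(\mathcal J(G)-\mathcal J(G-v)\big).$$
Then $\mathcal J$ is the potential of $\mathcal I$ in the sense of Hart and Mas-Colell [8]. So when all facts are endogenous, the Shapley value of $v$ is simply $\mathcal J(G)-\mathcal J(G-v)$. For $\mathcal J=\mathcal I_{\mathsf d}$, the measure $\mathcal I$ takes values in $\{0,1,2\}$ and has $\mathcal I(K_2)=2$. It is tractable without exogenous facts, and hard with them by Corollary 3.5.

### 6.2. The Conditions on the Measure

The Lipschitz condition cannot be dropped from Theorem 3.3. Adapting the determinant example of [4], let $\mathcal I(G)$ be the sum, over non-isolated vertices $v$, of the determinant of the adjacency matrix of $G[N(v)]$.

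Take a star with $2N\ge4$ leaves, and let $M$ be a perfect matching on the leaves. The center contributes $(-1)^N$ to $\partial_M\mathcal I$. Each leaf contributes zero, as its term depends on only one pair of $M$. So $\mathrm{ord}_1(\mathcal I)=\infty$.

Nevertheless, the Shapley value is tractable. For each $v$, add an indeterminate to the diagonal entries of the endogenous neighbors in the matrix of $G[N(v)]$. The coefficients of the resulting determinant are the sums, by size, of the principal minors that contain all exogenous neighbors. Together with binomial coefficients for the other facts, they give $\sum_{|S|=m}\mathcal I(D_x\cup S)$ for every $m$. Doing this once with $f$ exogenous and once with $f$ removed yields its Shapley value.

Dependence on the conflict graph alone is also needed in Corollary 3.5. The number of violated FDs is bounded for each fixed $\Delta$. It is a sum of drastic measures for single FDs. For one FD, the consistent subsets of each size that contain $D_x$ can be counted block by block, so this quantity has a tractable Shapley value.

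## 7. Conclusions

Under ETH and with exogenous facts allowed, we determined which Lipschitz measures have a polynomial-time Shapley value for all FD sets. They are the measures of finite order that can be evaluated in polynomial time. No stable measure that detects a single conflict is among them, and five unary FDs witness this for all such measures at once.

Several questions remain. We do not know the smallest FD sets that can replace $\Delta_5$ in Theorem 3.4. Theorem 3.3 classifies tractability for all FD sets together, and does not classify each pair of a measure and an FD set. Finally, a classification beyond Lipschitz measures would have to account for determinants.
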